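\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{hyperref}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\Err}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{Sharp convergence rates for mini-batch descent in semiflows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mini-batch descent flow approximates the gradient flow of an average of convex potentials by following one randomly chosen potential on each time interval of length $\eps$. For locally bounded potentials with integrable variance, Dom\'inguez Corella and Hern\'andez proved that the mean-square error is $O(\eps^{1/2})$. We show that under the same hypotheses it is $o(\eps\log(1/\eps))$, with the supremum over time inside the expectation, and that this cannot be improved. More generally, we determine the optimal rate for every modulus of continuity; only Lipschitz moduli guarantee order $\eps$. Without boundedness the flow still converges almost surely, but it can do so arbitrarily slowly, even when the variance is constant. The randomized minimizing movement scheme, in contrast, has order $\eps$ whenever the variance is integrable. We apply the results to a parabolic obstacle problem.
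\end{abstract}
\maketitle

\section{Introduction}
Replacing a large sum by a randomly selected part of it is a standard way of reducing the cost of an algorithm. In optimization this leads to stochastic and mini-batch gradient descent. For evolution equations it leads to random batch methods, where the object to be approximated is a whole trajectory.
\smallbreak
Dom\'inguez Corella and Hern\'andez \cite{DH} brought this idea to gradient flows of nonsmooth convex functions on Hilbert spaces. Their \textit{mini-batch descent flow} follows the exact gradient flow of a random batch potential for a time $\eps$ and then draws a new batch. They assume that the variance of the batch subgradients is integrable along the limit trajectory. They then bound the mean-square error by $O(\eps^{1/2})$ for locally bounded potentials, by $O(\eps^{1/(2-\alpha)})$ for $\alpha$-H\"older potentials, and by $O(\eps)$ for Lipschitz potentials.
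\smallbreak
We find the optimal rates. In both the bounded and the H\"older case the error is $o(\eps\log(1/\eps))$, and no better rate holds on either class. For a general non-Lipschitz modulus of continuity $\omega$, the logarithm becomes $\log(\omega(\eps)/\eps)$. For arbitrary potentials there is convergence but no rate, even with constant variance.
\smallbreak
The logarithm comes from the moments just after a change of batch. Convexity controls the kinetic energy of the trajectory only with a weight equal to the time elapsed since the last switch. A steep potential can therefore turn the error, quickly and almost without shortening it, toward the direction in which the new batch pushes. This creates a bias that independence of the batches does not remove. A proximal step has no such initial layer, so solving the subproblems exactly can be much less accurate than taking one implicit Euler step in each.
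\smallbreak
We turn to earlier work. Random batch methods were introduced for particle systems in \cite{JLL}, and mean-square order $\eps$ for linear systems in finite dimension was proved in \cite{VZ}. Smooth gradient flows with random switching times are studied in \cite{Latz}. The closest work is \cite{DH}, and we know of no later improvement of its rates for the flow. We take from it the framework and the first step of the analysis, which uses monotonicity and freezes the trajectory at the last switching time. The remainder is estimated there by the square root of the total kinetic energy. We estimate it by the logarithm of that energy.
\smallbreak
For randomized implicit schemes, mean-square order $\eps$ is obtained in \cite{ES} and \cite{DH} under regularity assumptions on the exact solution; see also \cite{BHS} for convergence in law of a random forward-backward method. Convergence without a rate for cyclic switching of convex gradient flows is the theorem of Kato and Masuda \cite{KM}. Random product formulas go back to Kurtz \cite{Kurtz} in the linear case. Pischke \cite{Pischke} recently proved one in which a random sample of proximal maps is applied cyclically.
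\smallbreak
Our proofs use several classical ideas. The weighted energy estimate is a relative version of the smoothing estimate of Brezis \cite{Brezis}, and the bounds on variation adapt his argument for domains with an interior point. Homogeneous convex functions whose flows are almost rotations come from Baillon's counterexample to strong convergence \cite{Baillon}. We use an exponential variant and combine it with a conical constraint and a linear forcing.
\smallbreak
Section \ref{sec:main} states the results, and Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:examples} contains the lower bounds and an application. The Appendix treats convergence when nothing is assumed about the variance.

\section{Formulation of the Problem and Main Results}\label{sec:main}

Let $\HH$ be a real Hilbert space, and let $\pi_1,\dots,\pi_m>0$ have sum one. The batch potentials $\Phi_1,\dots,\Phi_m:\HH\to\R\cup\{+\infty\}$ are convex, lower semicontinuous and bounded below; they are denoted $\Phi_{\mathcal B_j}$ in \cite{DH}. As in that paper, we assume throughout that
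\begin{equation}\label{eq:standing}
\Phi:=\sum_{j=1}^m\pi_j\Phi_j\ \text{ is proper},\qquad \dom\Phi_j\subset C:=\overline{\dom\Phi}\quad\text{for all }j.
\end{equation}
Adding constants does not change any flow, so we normalize $\Phi_j\ge0$.

Fix $T>0$ and $u_0\in\dom\Phi$, and let $u$ solve $\dot u\in-\partial\Phi(u)$, $u(0)=u_0$. For $0<\eps\le T$, set $t_k:=k\eps$, $I_k:=(t_{k-1},t_k)$ and $N:=\lfloor T/\eps\rfloor$. Let $j_1,j_2,\dots$ be independent with $\mathbb P(j_k=j)=\pi_j$. The mini-batch descent flow is the continuous function $v_\eps$, locally absolutely continuous in each $I_k$, such that
\[
v_\eps(0)=u_0,\qquad \dot v_\eps\in-\partial\Phi_{j_k}(v_\eps)\quad\text{a.e. in }I_k.
\]

The rates are proved under the following variance assumption.
\begin{itemize}
\item[(V)] There are $\xi_1,\dots,\xi_m\in L^2(0,T;\HH)$ such that $\xi_j(t)\in\partial\Phi_j(u(t))$ and $\sum_j\pi_j\xi_j(t)=-\dot u(t)$ for a.e. $t$.
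\end{itemize}
We then write
\[
\chi_j:=\xi_j+\dot u,\qquad \Lambda:=\sum_j\pi_j\|\chi_j\|^2,\qquad V:=\int_0^T\Lambda,\qquad U:=\int_0^T\|\dot u\|^2\le\Phi(u_0).
\]
In \cite{DH} it is assumed that $u_0\in\dom\partial\Phi$, that the sum rule $\partial\Phi=\sum_j\pi_j\partial\Phi_j$ holds, and that $\Lambda$ is locally integrable, the subgradients being tacitly measurable in time. These assumptions imply (V).

\subsection{Convergence}
The error and the expected kinetic energy are
\[
\Err(\eps):=\E\sup_{t\in[0,T]}\|v_\eps(t)-u(t)\|^2,\qquad W(\eps):=\E\int_0^T\|\dot v_\eps\|^2\in[0,+\infty].
\]
The rates in \cite{DH} come from the bound $\sup_t\E\|v_\eps(t)-u(t)\|^2\le2\eps\sqrt{VW(\eps)}$; see Theorem 3.7 there. Our first result makes the dependence on $W(\eps)$ logarithmic. Terms of the form $V\log(1+\cdot/V)$ are read as zero if $V=0$.

\begin{thrm}\label{th:log}
Assume \textup{(V)}. Then
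\begin{equation}\label{eq:log}
\Err(\eps)\le\eps\Big[12U+26V+4V\log\Big(1+\frac{W(\eps)}{V}\Big)\Big].
\end{equation}
Moreover, if $W(\eps)\le A(\eps)<+\infty$ and $A(\eps)\to+\infty$ as $\eps\to0^+$, then $\Err(\eps)=o(\eps\log A(\eps))$.
\end{thrm}
\begin{proof}
See Corollary \ref{cor:log}.
\end{proof}

A \textit{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that
\[
L(r):=\omega(r)/r
\]
is nonincreasing. Constant functions are allowed. Let $K:=\max_j\Phi_j(u_0)$, and let $B$ be the closed ball with center $u_0$ and radius $\sqrt{2KT}$. We say that the potentials \textit{have modulus $\omega$} if they are finite on $C\cap B$ and
\[
|\Phi_j(z)-\Phi_j(z')|\le\omega(\|z-z'\|)\quad\text{for all $j$ and all distinct }z,z'\in C\cap B.
\]
In \cite{DH}, local boundedness and local H\"older or Lipschitz continuity refer to bounded subsets of $\dom\Phi_j$; see the proof of Lemma 3.6 there. By lower semicontinuity each of them forces $\dom\Phi_j=C$. They therefore give a modulus $\omega(r)=Mr^\alpha$ with $\alpha\in[0,1]$, where $\alpha=0$ is the bounded case.

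\begin{thrm}\label{th:rates}
Assume \textup{(V)}.
\begin{itemize}
\item[(i)] If the potentials have modulus $\omega$, then
\[
\Err(\eps)\le\eps\Big[12U+26V+4V\log\Big(1+\frac{2T(1+L(\eps))^2}{V}\Big)\Big].
\]
If $L(\eps)\to+\infty$ as $\eps\to0^+$, then $\Err(\eps)=o(\eps\log L(\eps))$. In particular, under the hypotheses of \cite[Theorem 2.3]{DH},
\begin{equation}\label{eq:mainrate}
\E\sup_{t\in[0,T]}\|v_\eps(t)-u(t)\|^2=o\big(\eps\log(1/\eps)\big).
\end{equation}
\item[(ii)] Estimate \eqref{eq:mainrate} also holds for unbounded potentials if there are $c,\nu\ge1$ such that $\Phi_i\le c(1+\Phi_j)^\nu$ on $C\cap B$ for all $i,j$.
\item[(iii)] If $\dom\Phi$ has an interior point and $\Lambda\in L^\infty(0,T)$, then $\Err(\eps)=O(\eps)$.
\end{itemize}
\end{thrm}
\begin{proof}
Items (i) and (ii) follow from Theorem \ref{th:log} and Lemma \ref{lem:energy}. Item (iii) is Corollary \ref{cor:interior}.
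\end{proof}

For Lipschitz potentials, item (i) recovers the order $\eps$ of \cite[Theorem 2.4]{DH} for the stronger error $\Err$, and the Lipschitz constant now appears only inside a logarithm. Convergence itself needs neither boundedness nor (V).

\begin{thrm}\label{th:qual}
Assume only \eqref{eq:standing}. Then, almost surely, $v_\eps\to u$ uniformly on $[0,T]$ as $\eps\to0^+$. Moreover, $\Err(\eps)\to0$.
\end{thrm}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection{Optimality}
By an \textit{admissible example} we mean two potentials as above, with $\pi_1=\pi_2=1/2$ and $u_0=0$, such that $C$ is compact, the sum rule holds at every point, $u\equiv0$, and (V) holds with a constant $\Lambda\le1$. Such an example satisfies the standing assumptions and the variance assumption of \cite{DH}.

\begin{thrm}\label{th:lower}
Let $\omega$ be a modulus with $L(\eps)\to+\infty$ as $\eps\to0^+$. Each of the following inequalities holds for every sequence of batches.
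\begin{itemize}
\item[(i)] For each sufficiently small $\eps$ there is an admissible example in $\R^3$, with modulus $\omega$, such that
\[
\|v_\eps(T)-u(T)\|^2\ge\frac{T}{1088}\,\eps\log L(\eps).
\]
\item[(ii)] For each positive function $\gamma(\eps)=o(\eps\log L(\eps))$ there are an admissible example in $\ell^2$, with modulus $\omega$, and a sequence $\eps_n\to0$ such that
\begin{equation}\label{eq:lower}
\|v_{\eps_n}(T)-u(T)\|^2\ge n\,\gamma(\eps_n)\quad\text{for all }n.
\end{equation}
\item[(iii)] For each positive function $\gamma(\eps)=o(1)$ there are an admissible example in $\ell^2$ and a sequence $\eps_n\to0$ satisfying \eqref{eq:lower}.
\end{itemize}
\end{thrm}
\begin{proof}
See Section \ref{sec:sums}.
\end{proof}

By (i), the worst-case error over problems with modulus $\omega$ and $U,V\le T$ has exact order $\eps\log L(\eps)$. By (ii), the little-$o$ bound for a fixed problem cannot be replaced by any faster rate. For instance, $\omega(r)=r\log(e+1/r)$ gives the scale $\eps\log\log(1/\eps)$. Taking $\gamma(\eps)=\eps$ shows that a modulus guarantees order $\eps$ if and only if $L$ is bounded. By (iii), assumption (V) alone gives no rate.

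\subsection{Mini-batch minimizing movement}
Let $w_0:=u_0$ and $w_k:=(\mathrm{Id}+\eps\partial\Phi_{j_k})^{-1}w_{k-1}$. Theorem 2.5 of \cite{DH} gives mean-square order $\eps$ for this scheme when $\Lambda$ is bounded and $\dot u$ is $\frac12$-H\"older continuous. Neither condition is needed.

\begin{thrm}\label{th:mm}
Assume \textup{(V)}. Then $\E\max_{k\le N}\|w_k-u(t_k)\|^2\le\eps(14U+10V)$.
\end{thrm}
\begin{proof}
Combine Lemmas \ref{lem:mart} and \ref{lem:prox}.
\end{proof}

In particular, the proximal scheme has order $\eps$ on the examples of Theorem \ref{th:lower}(iii).

\section{Well-posedness and convergence of mini-batch descent}\label{sec:upper}

\subsection{Existence and a priori bounds}
We use the following facts from \cite[Chapter III]{Brezis}. Let $f$ be proper, convex and lower semicontinuous, and let $z_0\in\overline{\dom f}$. There is a unique continuous curve $z$, locally absolutely continuous on $(0,\infty)$, with $z(0)=z_0$ and $\dot z\in-\partial f(z)$ a.e. It satisfies $z(t)\in\dom f$ for $t>0$, and
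\begin{equation}\label{eq:energy}
f(z(s))-f(z(t))=\int_s^t\|\dot z\|^2,\qquad 0\le s<t.
\end{equation}
Both sides are infinite if $s=0$ and $z_0\notin\dom f$.

Since $\overline{\dom\Phi_j}=C$ for all $j$, concatenation defines $v=v_\eps$ uniquely, with values in $C$. Continuity allows us to integrate differential inequalities up to and across switching times. Put $J(t):=j_k$ on $I_k$. For every $y\in\HH$, the subgradient inequality gives
\begin{equation}\label{eq:evi}
\frac12\frac{d}{dt}\|v-y\|^2\le\Phi_J(y)-\Phi_J(v)\quad\text{a.e.}
\end{equation}

Let $\mathcal D$ be the linear space of those $a\in\HH$ for which the total variation of $\langle a,v_\eps\rangle$ on $[0,T]$ is bounded independently of $\eps$ and of the batches.

\begin{lmm}\label{lem:bv}
We have $v(t)\in C\cap B$ for $t\in[0,T]$, and $\mathcal D$ is dense in $\HH$.
\end{lmm}
\begin{proof}
For $y\in\dom\Phi$, set $K_y:=\max_j\Phi_j(y)$ and $F_y(t):=K_yt-\frac12\|v(t)-y\|^2$. By \eqref{eq:evi}, $F_y$ is nondecreasing. Taking $y=u_0$ proves the first claim.

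The variation of $F_y$ is at most $K_yT+\frac12\|u_0-y\|^2$. The function $\langle y-u_0,v(t)\rangle$ differs from $F_y(t)-F_{u_0}(t)$ by a fixed affine function of $t$. Hence $\mathcal D$ contains $\dom\Phi-u_0$. It also contains the orthogonal complement of this set, because $\langle a,\cdot\rangle$ is constant on $C$ for such $a$. Thus $\mathcal D$ is dense.
\end{proof}

\subsection{Convergence}
For the rest of this section assume (V). For $1\le k\le N$, set
\[
X_k:=\int_{I_k}\chi_{j_k},\qquad V_k:=\int_{I_k}\|\chi_{j_k}\|^2,\qquad U_k:=\int_{I_k}\|\dot u\|^2.
\]
Then $X_k$ depends only on $j_k$, $\E X_k=0$ and $\|X_k\|^2\le\eps V_k$. Also $\sum_k\E V_k\le V$ and $\sum_kU_k\le U$.

\begin{lmm}\label{lem:mart}
Let $e_0=0$, and let $e_k\in\HH$ and $\mathcal R_k\in[0,\infty)$ depend only on $j_1,\dots,j_k$. Suppose that
\begin{equation}\label{eq:rec}
\|e_k\|^2\le\|e_{k-1}\|^2-2\langle X_k,e_{k-1}\rangle+\mathcal R_k,\qquad 1\le k\le N.
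\end{equation}
Then $\E\max_{k\le N}\|e_k\|^2\le2\mathcal R+4\eps V$, where $\mathcal R:=\sum_{k\le N}\E\mathcal R_k$.
\end{lmm}
\begin{proof}
The sums $M_k:=\sum_{l\le k}\langle X_l,e_{l-1}\rangle$ form a martingale with mean zero, so $\E\|e_k\|^2\le\mathcal R$. By orthogonality of the increments and independence,
\[
\E M_N^2\le\sum_{l\le N}\E\|X_l\|^2\,\E\|e_{l-1}\|^2\le\eps V\mathcal R.
\]
Doob's inequality gives $\E\max_k|M_k|\le2\sqrt{\eps V\mathcal R}$. Hence $\E\max_k\|e_k\|^2\le\mathcal R+4\sqrt{\eps V\mathcal R}\le2\mathcal R+4\eps V$.
\end{proof}

Put $e:=v-u$ and $d:=\langle-\dot v-\xi_J,e\rangle$. Almost everywhere in $(0,T)$,
\begin{equation}\label{eq:diss}
\frac12\frac{d}{dt}\|e\|^2+d=-\langle\chi_J,e\rangle,\qquad d\ge\Phi_J(v)-\Phi_J(u)-\langle\xi_J,v-u\rangle\ge0.
\end{equation}
In particular, $D_k:=\int_{I_k}d$ is finite. The next lemma shows that this dissipation controls a weighted kinetic energy.

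\begin{lmm}\label{lem:weighted}
For $1\le k\le N$,
\[
Q_k:=\int_{I_k}(s-t_{k-1})\|\dot v(s)\|^2\,ds\le2D_k+2\eps(U_k+V_k).
\]
\end{lmm}
\begin{proof}
Translate $I_k$ to $(0,\eps)$ and write $j=j_k$. For a.e. $s$ we have $\Phi_j(v(\eps))\ge\Phi_j(u(s))+\langle\xi_j(s),v(\eps)-u(s)\rangle$. Together with \eqref{eq:energy} and \eqref{eq:diss}, this gives
\[
\int_s^\eps\|\dot v\|^2=\Phi_j(v(s))-\Phi_j(v(\eps))\le d(s)+\langle\xi_j(s),v(s)-v(\eps)\rangle.
\]
Integrating in $s$, we obtain
\[
Q_k\le D_k+\int_0^\eps\|\xi_j(s)\|\,\|v(s)-v(\eps)\|\,ds<+\infty.
\]
By Cauchy--Schwarz, $\|v(s)-v(\eps)\|^2\le Q_k\log(\eps/s)$. Since $\int_0^\eps\log(\eps/s)\,ds=\eps$,
\[
Q_k\le D_k+\Big(\eps Q_k\int_0^\eps\|\xi_j\|^2\Big)^{1/2}\le D_k+\frac{Q_k}2+\frac\eps2\int_0^\eps\|\xi_j\|^2.
\]
It remains to use $\|\xi_j\|^2\le2\|\dot u\|^2+2\|\chi_j\|^2$.
\end{proof}

\begin{prpstn}\label{prop:main}
Let $\zeta_1,\dots,\zeta_m\in L^2(0,T;\HH)$ be deterministic, and set
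\[
V_\zeta:=\sum_j\pi_j\int_0^T\|\chi_j-\zeta_j\|^2,\qquad Z:=\sum_{k=1}^N\int_{I_k}\langle\zeta_{j_k}(s),v(t_{k-1})-v(s)\rangle_+\,ds,
\]
where the subscript $+$ denotes the positive part. For every $\delta>0$,
\[
\Err(\eps)\le\eps(12U+22V)+8\,\E Z+4\eps V_\zeta\log(1+\eps/\delta)+4\delta W(\eps).
\]
If $V_\zeta=0$, the last term can be omitted.
\end{prpstn}
\begin{proof}
We may suppose that $W(\eps)<+\infty$ or $V_\zeta=0$. Write $e_k:=e(t_k)$ and $\lambda:=\log(1+\eps/\delta)$, and let $Z_k$ be the $k$th summand of $Z$. Integrating \eqref{eq:diss} over $I_k$ gives
\begin{align*}
\|e_k\|^2-\|e_{k-1}\|^2+2D_k\le{}&-2\langle X_k,e_{k-1}\rangle+2Z_k+2\int_{I_k}\langle\chi_{j_k},u-u(t_{k-1})\rangle\\
&+2\int_{I_k}\langle\chi_{j_k}-\zeta_{j_k},v(t_{k-1})-v\rangle.
\end{align*}
The third term on the right is at most $2\eps\sqrt{U_kV_k}\le\eps(U_k+V_k)$. The fourth vanishes if $V_\zeta=0$. Otherwise, Cauchy--Schwarz with the weight $s-t_{k-1}+\delta$ gives
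\[
\sup_{I_k}\|v-v(t_{k-1})\|^2\le\lambda\Big(Q_k+\delta\int_{I_k}\|\dot v\|^2\Big).
\]
By Young's inequality, the fourth term is then at most
\[
\eps\lambda\int_{I_k}\|\chi_{j_k}-\zeta_{j_k}\|^2+Q_k+\delta\int_{I_k}\|\dot v\|^2.
\]
We bound $Q_k$ by Lemma \ref{lem:weighted}, and $2D_k$ cancels. This proves \eqref{eq:rec} with
\[
\mathcal R\le3\eps(U+V)+2\,\E Z+\eps\lambda V_\zeta+\delta W(\eps),
\]
where the last term is absent if $V_\zeta=0$.

Finally, \eqref{eq:diss} implies $\|e(t)\|\le\|e_{k-1}\|+\int_{I_k\cap(0,T)}\|\chi_{j_k}\|$ for $t\in\overline{I_k}\cap[0,T]$. The squares of these integrals have expected sum at most $\eps V$. Lemma \ref{lem:mart} therefore gives
\[
\Err(\eps)\le2\,\E\max_{k\le N}\|e_k\|^2+2\eps V\le4\mathcal R+10\eps V.\qedhere
\]
\end{proof}

\begin{crllr}\label{cor:log}
Both assertions of Theorem \ref{th:log} hold.
\end{crllr}
\begin{proof}
If $V=0$, then $v=u$ on $[0,T]$ by \eqref{eq:diss}. Let $V>0$ and $W(\eps)<+\infty$. For \eqref{eq:log}, take $\zeta_j=0$ and $\delta=\eps V/W(\eps)$; if $W(\eps)=0$, let $\delta\to\infty$ instead.

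For the second assertion, let the $\zeta_j$ be simple functions with values in a finite set $S\subset\mathcal D$. Then $Z/\eps$ is at most the sum over $a\in S$ of the total variations of $\langle a,v\rangle$ on $[0,T]$. Thus $\E Z=O(\eps)$. Taking $\delta=\eps/A(\eps)$ yields
\[
\limsup_{\eps\to0^+}\frac{\Err(\eps)}{\eps\log A(\eps)}\le4V_\zeta.
\]
By Lemma \ref{lem:bv}, $V_\zeta$ can be made arbitrarily small.
\end{proof}

\begin{lmm}\label{lem:energy}
If the potentials have modulus $\omega$, then $W(\eps)\le2T(1+L(\eps))^2$. Under the hypothesis of Theorem \ref{th:rates}(ii), $W(\eps)=O(\eps^{-\nu-1})$.
\end{lmm}
\begin{proof}
Let $W_k:=\int_{I_k\cap(0,T)}\|\dot v\|^2$. At most $2T/\eps$ of these intervals are nonempty. In the first case, $W_k$ is finite by \eqref{eq:energy}, and the displacement over the interval is at most $\sqrt{\eps W_k}$. Hence, if $W_k>0$,
\[
W_k\le\omega\big(\sqrt{\eps W_k}\big)\le L(\eps)\max\big\{\eps,\sqrt{\eps W_k}\big\}.
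\]
It follows that $W_k\le\eps(1+L(\eps))^2$.

In the second case, integrate \eqref{eq:evi} over $I_k$ with $y=u_0$. Since $\Phi_{j_k}(v)$ is nonincreasing on $I_k$, we get $\eps\Phi_{j_k}(v(t_k))\le K\eps+KT\le2KT$ for $k\le N$. Therefore $W_1\le K$ and $W_{k+1}\le\Phi_{j_{k+1}}(v(t_k))\le c(1+2KT/\eps)^\nu$.
\end{proof}

\begin{crllr}\label{cor:interior}
If $\dom\Phi$ has an interior point $y$ and $\Lambda\in L^\infty(0,T)$, then $\Err(\eps)=O(\eps)$.
\end{crllr}
\begin{proof}
Each $\Phi_j$ is continuous at $y$. Hence there are $r,M>0$ such that $\Phi_j(y)\le M$ and $\Phi_j(y+r\chi_j(s))\le M$ for all $j$ and a.e. $s$. The function $F(t):=Mt-\frac12\|v(t)-y\|^2$ is nondecreasing. For a.e. $s\in I_k$, integrate \eqref{eq:evi} over $(t_{k-1},s)$ with the fixed test point $y+r\chi_{j_k}(s)$. Expanding the squares gives
\[
r\langle\chi_{j_k}(s),v(t_{k-1})-v(s)\rangle\le F(s)-F(t_{k-1})\le F(t_k)-F(t_{k-1}).
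\]
Thus Proposition \ref{prop:main} applies with $\zeta_j=\chi_j$, $V_\zeta=0$ and $Z\le\eps r^{-1}\big(MT+\frac12\|u_0-y\|^2\big)$.
\end{proof}

\subsection{Random minimizing movement}
\begin{lmm}\label{lem:prox}
The errors $e_k:=w_k-u(t_k)$ satisfy \eqref{eq:rec} with $\mathcal R_k=\eps(7U_k+3V_k)$.
\end{lmm}
\begin{proof}
Let $p:=(w_{k-1}-w_k)/\eps\in\partial\Phi_{j_k}(w_k)$. Put $\alpha:=\sqrt{\eps V_k}$, $\beta:=\sqrt{\eps U_k}$ and $h:=\|e_k-e_{k-1}\|$. Then $\eps\|p\|\le h+\beta$ and $\int_{I_k}\|\xi_{j_k}\|\le\alpha+\beta$. Write $w_k-u(s)=e_k+u(t_k)-u(s)$, where $\|u(t_k)-u(s)\|\le\beta$. By monotonicity,
\[
0\le\int_{I_k}\langle p-\xi_{j_k}(s),w_k-u(s)\rangle\,ds\le\langle e_{k-1}-e_k-X_k,e_k\rangle+\beta(h+\alpha+2\beta).
\]
Since $2\langle e_k-e_{k-1},e_k\rangle=\|e_k\|^2-\|e_{k-1}\|^2+h^2$, it follows that
\begin{align*}
\|e_k\|^2-\|e_{k-1}\|^2+2\langle X_k,e_{k-1}\rangle&\le-h^2+2(\alpha+\beta)h+2\alpha\beta+4\beta^2\\
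&\le\alpha^2+4\alpha\beta+5\beta^2\le3\alpha^2+7\beta^2.\qedhere
\end{align*}
\end{proof}

\section{Examples and an application to partial differential equations}\label{sec:examples}
In the first two subsections it is convenient to drop the normalization $\Phi_j\ge0$.

\subsection{A constrained problem in three dimensions}
Fix $\eps\in(0,T]$, $\sigma\in(0,\frac12]$ and $\kappa\in[1,T/\eps]$. Set
\[
\theta:=\sqrt{\frac{\kappa\eps}{16T}}\le\frac14,\qquad R:=2\theta\sigma T,\qquad\text{so that}\quad\theta R=\frac{\kappa\eps\sigma}8.
\]
Write points of $\R^3$ as $z=(x,y)$, with $y=(y_1,y_2)=\rho(\cos\phi,\sin\phi)$. Consider the truncated quarter cone
\[
P:=\{(x,y):\ y_1,y_2\ge0,\ \rho\le\theta x,\ x\le R\}.
\]
On the quadrant $0\le\phi\le\pi/2$, let $\Psi(y):=\rho(e^{\kappa\phi}-1)$. The Hessian of a function $\rho h(\phi)$ has eigenvalues $0$ and $(h+h'')/\rho$, so $\Psi$ is convex. It is also continuous, nondecreasing in $y_2$, and satisfies
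\begin{equation}\label{eq:psi}
\Psi(y)\ge\rho\phi\ge y_2.
\end{equation}
With $b:=(0,-\sigma,\sigma)$, define
\[
f_1(z):=\Psi(y_1,y_2)+\langle b,z\rangle,\qquad f_2(z):=\Psi(y_2,y_1)-\langle b,z\rangle\qquad\text{for }z\in P,
\]
and $f_1=f_2=+\infty$ outside $P$. Their average $f$ satisfies $f\ge\rho/2$ and vanishes on the segment $P\cap\{y=0\}$. Moreover, $b\in\partial f_1(0)$ and $-b\in\partial f_2(0)$.

Each potential rotates $y$ toward one side of the quadrant and then pushes it outward. The conical wall converts this push into motion in the $x$ direction.

\begin{lmm}\label{lem:block}
The following statements hold.
\begin{itemize}
\item[(i)] $|f_i(z)-f_i(z')|\le e^{4\kappa}\min\{\|z-z'\|,\eps\}$ for $z,z'\in P$ and $i=1,2$.
\item[(ii)] Every $p\in\partial f(z)$ can be written as $p=\frac12(p^1+p^2)$ with $p^i\in\partial f_i(z)$. If $\|p\|<\frac12$, this can be done with $\|p^i\|\le2\|p\|+\|b\|$.
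\end{itemize}
\end{lmm}
\begin{proof}
(i) We have $\|\nabla\Psi\|\le(1+\kappa)e^{2\kappa}-1\le e^{3\kappa}-1$ and $\|b\|\le1$. On $P$, the function $f_i$ depends only on $y$, which ranges over a set of diameter at most $2\theta R\le\kappa\eps$. The difference is therefore at most $e^{3\kappa}\min\{\|z-z'\|,\kappa\eps\}$.

(ii) The domains have a common interior point, so the first claim is the Moreau--Rockafellar sum rule \cite[Theorem 23.8]{Rock}. Now let $p=(p_0,p_1,p_2)$ with $\|p\|<\frac12$. The subgradient inequality tested at $(x,0)$ gives $\rho/2\le f(z)\le\|p\|\rho$, so $y=0$. Testing it at $(x',0)$ gives $p_0(x'-x)\le0$ for all $x'\in[0,R]$. Take
\[
p^1:=(p_0,0,2p_2)+b,\qquad p^2:=(p_0,2p_1,0)-b.
\]
For $z'=(x',y')\in P$, \eqref{eq:psi} gives $\langle p^1,z'-z\rangle\le y_2'+\langle b,z'\rangle\le f_1(z')-f_1(z)$. The argument for $p^2$ is symmetric.
\end{proof}

\begin{prpstn}\label{prop:block}
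For every sequence of batches, the mini-batch descent flow $z$ of $f_1,f_2$ with step $\eps$ and $z(0)=0$ satisfies
\[
\|z(T)\|^2\ge\frac{\sigma^2T\kappa\eps}{68}.
\]
\end{prpstn}
\begin{proof}
The curve $z$ is absolutely continuous by \eqref{eq:energy}. We follow the quantity $q:=x+\theta\rho$. Let $T^*\le T$ be maximal such that $x<R$ on $[0,T^*)$, and consider an interval $I:=I_k\cap(0,T^*)$. Exchanging $y_1$ and $y_2$ exchanges the potentials and preserves $q$, so we may suppose that $j_k=1$. On $P$ we have $f_1=\rho g(\phi)$, where $g(\phi):=e^{\kappa\phi}-1+\sigma(\sin\phi-\cos\phi)$. Since $\sigma\le\frac12$,
\begin{equation}\label{eq:g}
g(0)=-\sigma,\qquad 0\le g(\phi)+\sigma\le e^{\kappa\phi}\le g'(\phi)/\kappa\quad\text{for }\phi\in[0,\pi/2].
\end{equation}

\textit{Step 1: $\rho>0$ a.e. in $I$.} At almost every time with $y=0$ we have $\dot y=0$. At almost every such time we also have $\dot x=0$. Indeed, this holds a.e. on $\{x=0\}$, while for $0<x<R$ it follows from $-\dot z\in\partial f_1(z)$ and the vanishing of $f_1$ on the axis. At such a time $z$ would minimize $f_1$ with value $0$. This is impossible, because $f_1(R,\theta R,0)=-\sigma\theta R<0$.

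\textit{Step 2: the evolution of $q$.} If $\rho>0$ and $x<R$, the point $z+s(1,\theta y/\rho)$ lies in $P$ for all small $s$ of either sign. The value of $f_1$ there is $(\rho+\theta s)g(\phi)$. The subgradient inequality therefore gives
\begin{equation}\label{eq:q}
\dot q=\langle\dot z,(1,\theta y/\rho)\rangle=-\theta g(\phi)\quad\text{a.e. in }I.
\end{equation}
By \eqref{eq:g}, $\dot q\le\theta\sigma$ on every such interval. Hence $x\le q\le\theta\sigma T=R/2$ on $[0,T^*]$, and so $T^*=T$.

\textit{Step 3: the loss in one interval.} If $y_2>0$, decreasing $y_2$ slightly keeps the point in $P$ and does not increase $f_1$. Hence $\dot y_2\le0$ a.e. on $\{y_2>0\}$, and $y_2$ is nonincreasing on $I$. The times with $y_2>0$ thus form an initial subinterval $I'$, possibly empty, on which $\phi$ is locally absolutely continuous. By Step 1, $\phi=0$ a.e. in $I\setminus I'$.

On $I'$, decreasing $\phi$ slightly at fixed $x$ and $\rho$ also keeps the point in $P$. The subgradient inequality along this arc gives $\rho\dot\phi\le-g'(\phi)$ a.e. Using \eqref{eq:g}, \eqref{eq:q} and $\rho\le\theta R$, we find
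\[
\int_I\Big(\sigma-\frac{\dot q}\theta\Big)=\int_{I'}\big(g(\phi)+\sigma\big)\le\frac{\theta R}\kappa\int_{I'}(-\dot\phi)\le\frac{2\theta R}\kappa=\frac{\sigma\eps}4.
\]

There are at most $2T/\eps$ intervals, so $q(T)\ge\theta\sigma T/2$. Finally, $q^2\le(1+\theta^2)\|z\|^2\le\frac{17}{16}\|z\|^2$, which gives the claim.
\end{proof}

\subsection{Direct sums and the proof of Theorem \ref{th:lower}}\label{sec:sums}
The definition of a modulus gives
\begin{equation}\label{eq:mod}
L(\eps)\min\{r,\eps\}\le\omega(r)\quad\text{for }r>0,\qquad L(\eps)\le\omega(T)/\eps.
\end{equation}

For item (i), take $\Phi_i=f_i$ with $\sigma=\frac12$ and $\kappa=\frac14\log L(\eps)$. By \eqref{eq:mod}, $\kappa\in[1,T/\eps]$ for small $\eps$. The example is admissible, with $\xi_1=b$, $\xi_2=-b$ and $\Lambda=\frac12$. It has modulus $\omega$ by Lemma \ref{lem:block}(i) and \eqref{eq:mod}. Proposition \ref{prop:block} gives the stated bound.

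For items (ii) and (iii), let $\sigma_n:=2^{-n}$ for $n\ge1$. Let $\eps_n\in(0,T/n]$ and $\kappa_n\in[1,T/\eps_n]$ be parameters to be chosen, and let $P_n,b_n,f_i^n,f^n$ be the corresponding objects. On $\HH:=\ell^2(\mathbb N;\R^3)$ define
\[
\Phi_i(z):=\sum_{n\ge1}f_i^n(z_n),\qquad i=1,2.
\]
We first check admissibility. The vector $b:=(b_n)$ has $\|b\|^2=\frac23$. Each $\Phi_i$ is the sum of $\pm\langle b,\cdot\rangle$ and a series of nonnegative, convex, lower semicontinuous functions, so it is convex and lower semicontinuous. The set $C:=\prod_nP_n$ is compact, because $P_n$ lies in the ball of radius $\sigma_nT$ about the origin. The domains of $\Phi_1$, $\Phi_2$ and $\Phi$ lie in $C$ and contain its finitely supported elements. Thus \eqref{eq:standing} holds and the potentials are bounded below. Since $b\in\partial\Phi_1(0)$ and $-b\in\partial\Phi_2(0)$, we have $u\equiv0$ and (V) holds with $\Lambda=\frac23$.

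To verify the sum rule, let $p\in\partial\Phi(z)$. Varying one component shows that $p_n\in\partial f^n(z_n)$. We have $\|p_n\|<\frac12$ for all but finitely many $n$. Hence Lemma \ref{lem:block}(ii) gives decompositions $p_n=\frac12(p_n^1+p_n^2)$ with $p^i:=(p_n^i)\in\HH$. Summing the subgradient inequalities gives $p^i\in\partial\Phi_i(z)$. The reverse inclusion in the sum rule always holds.

In the same way, the components of a subgradient of $\Phi_i$ are subgradients of the $f_i^n$. So the $n$th component of $v_\eps$ is the mini-batch descent flow of $f_1^n,f_2^n$, and Proposition \ref{prop:block} gives
\begin{equation}\label{eq:sumlower}
\|v_{\eps_n}(T)\|^2\ge\frac{4^{-n}T\kappa_n\eps_n}{68}.
\end{equation}

For (ii), take $\kappa_n:=\frac18\log L(\eps_n)$. Choose $\eps_n$ so small that $\kappa_n\in[1,T/\eps_n]$, that $L(\eps_n)\ge4^n$, and that the right side of \eqref{eq:sumlower} is at least $n\gamma(\eps_n)$. For distinct $z,z'\in C$, Lemma \ref{lem:block}(i) and \eqref{eq:mod} give
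\[
|f_i^n(z_n)-f_i^n(z_n')|\le L(\eps_n)^{1/2}\min\{\|z-z'\|,\eps_n\}\le2^{-n}\omega(\|z-z'\|).
\]
Summing over $n$ shows that the potentials are finite on $C$ and have modulus $\omega$.

For (iii), take $\kappa_n:=T/\eps_n$ and choose $\eps_n$ so small that $n\gamma(\eps_n)\le4^{-n}T^2/68$. \qed

\subsection{Domain decomposition for the parabolic obstacle problem}
Let $\Omega$ be a bounded Euclidean domain with smooth boundary, and let $\HH:=L^2(\Omega)$. Given $\psi\in H^2(\Omega)$ with $\psi\le0$ on $\partial\Omega$, set $\mathcal K:=\{z\in H_0^1(\Omega):z\ge\psi\}$ and take $u_0\in\mathcal K$. Let $a_1,\dots,a_m\ge0$ be Lipschitz weights with $\sum_j\pi_ja_j=1$. Define $\Phi_j$ as the lower semicontinuous envelope in $\HH$ of the functional equal to $\frac12\int_\Omega a_j|\nabla z|^2$ on $\mathcal K$ and to $+\infty$ elsewhere.

Taking the envelope does not change the values on $\mathcal K$. Indeed, the integral is the supremum of the $L^2$-continuous functionals $-\int z\dive(a_j\varphi)-\frac12\int a_j|\varphi|^2$ over smooth compactly supported vector fields $\varphi$. If $z\in\dom\Phi_j$, then $z\in\overline{\mathcal K}$, and $a_jz\in H_0^1(\Omega)$ by weak compactness. Since $z=\sum_j\pi_ja_jz$, it follows that $\dom\Phi=\mathcal K$. Thus \eqref{eq:standing} holds, $\Phi$ is the Dirichlet energy on $\mathcal K$, and $u$ solves the parabolic obstacle problem without forcing.

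By regularity for the elliptic obstacle problem \cite{BS}, \cite[Proposition 2.11]{Barbu}, the inclusion $p\in\partial\Phi(z)$ implies $\|z\|_{H^2}\le c(1+\|p\|)$ and $\langle p+\Delta z,z'-z\rangle\le0$ for all $z'\in\mathcal K$. Hence $u\in L^2(0,T;H^2(\Omega))$, and (V) holds with
\[
\xi_j=-\dive(a_j\nabla u)+\Delta u-\dot u.
\]
By Theorem \ref{th:mm}, the proximal domain decomposition scheme has mean-square order $\eps$. For this kind of scheme, \cite[Section 4.3]{DH} proves convergence without a rate, assuming $u\in C^1$, and observes order $\eps$ numerically. The exact mini-batch flow converges almost surely by Theorem \ref{th:qual}. If the weights are bounded away from zero, it also satisfies \eqref{eq:mainrate}, by Theorem \ref{th:rates}(ii).

\appendix
\section{Convergence without the variance assumption}\label{app}
We prove Theorem \ref{th:qual}. The argument combines Lemma \ref{lem:bv} with the a posteriori estimate of \cite{NSV} and an approximate sum rule in the spirit of \cite{HUP}; we derive the forms that we need. By the strong law of large numbers, almost surely each $j$ occurs in $(j_k)$ with asymptotic frequency $\pi_j$. Fix such a sequence.
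\medbreak
\textbf{1. Averaging.} The functions $t\mapsto\int_0^t(\mathbf 1_{\{J=j\}}-\pi_j)$ tend to zero uniformly on $[0,T]$ as $\eps\to0^+$. Integration by parts therefore gives
\begin{equation}\label{eq:avg}
\sup_{0\le s\le t\le T}\Big|\int_s^t(\mathbf 1_{\{J=j\}}-\pi_j)\,g_\eps\Big|\longrightarrow0
\end{equation}
whenever the $g_\eps$ are continuous, uniformly bounded and of uniformly bounded variation. This applies to $g_\eps=\langle a,v_\eps\rangle$ for $a\in\mathcal D$. Since $\mathcal D$ is dense and $v_\eps$ stays in $B$, \eqref{eq:avg} holds for $g_\eps=\langle a,v_\eps\rangle$ with any $a\in\HH$.
\medbreak
\textbf{2. Approximate splitting of a subgradient.} Let $p\in\partial\Phi(y)$ and $\eta>0$. We claim that there are continuous affine functions $h_j\le\Phi_j$ such that
\begin{equation}\label{eq:minor}
\sum_j\pi_jh_j(z)\ge\Phi(y)+\langle p,z-y\rangle-\eta\quad\text{for all }z\in B.
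\end{equation}
The convex function $G(a):=\inf\{\sum_j\pi_j\Phi_j^*(a_j):\sum_j\pi_ja_j=a\}$ has conjugate $\Phi$. By the Fenchel--Moreau theorem, its lower semicontinuous envelope is $\Phi^*$. Since $\Phi^*(p)=\langle p,y\rangle-\Phi(y)$, we can choose $a_1,\dots,a_m$ with $\sum_j\pi_ja_j$ arbitrarily close to $p$ and
\[
\sum_j\pi_j\Phi_j^*(a_j)\le\langle p,y\rangle-\Phi(y)+\eta/2.
\]
As $B$ is bounded, the functions $h_j:=\langle a_j,\cdot\rangle-\Phi_j^*(a_j)$ then satisfy \eqref{eq:minor}.
\medbreak
\textbf{3. Comparison with an implicit Euler polygon.} Fix $n\in\mathbb N$ and $\tau:=T/n$. Let $y_0:=u_0$, $y_i:=(\mathrm{Id}+\tau\partial\Phi)^{-1}y_{i-1}$ and $p_i:=(y_{i-1}-y_i)/\tau\in\partial\Phi(y_i)$. Let $y(t)$ and $\varphi_j(t)$ be the piecewise affine interpolants of $y_i$ and $\Phi_j(y_i)$ at the times $i\tau$. By convexity, $\Phi_j(y(t))\le\varphi_j(t)$. On $((i-1)\tau,i\tau)$, set
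\[
\Gamma(t):=\sum_j\pi_j\varphi_j(t)-\Phi(y_i)-\langle p_i,y(t)-y_i\rangle\ge0.
\]
The inner product here is nonnegative, so
\[
\int_0^T\Gamma\le\frac\tau2\sum_{i=1}^n\big(\Phi(y_{i-1})-\Phi(y_i)\big)\le\frac\tau2\Phi(u_0).
\]
On the $i$th interval,
\[
\frac12\frac d{dt}\|u-y\|^2\le\Phi(y)-\Phi(u)+\langle p_i,u-y\rangle\le\Gamma.
\]
Hence $\sup_{[0,T]}\|u-y\|^2\le\tau\Phi(u_0)$.

Now choose $h_{i,j}$ as in \eqref{eq:minor} for each pair $(y_i,p_i)$. On the $i$th interval,
\begin{align*}
\frac12\frac d{dt}\|v_\eps-y\|^2&\le\varphi_J-h_{i,J}(v_\eps)+\langle p_i,v_\eps-y\rangle\\
&\le\Gamma+\eta+\sum_j(\mathbf 1_{\{J=j\}}-\pi_j)\big(\varphi_j-h_{i,j}(v_\eps)\big).
\end{align*}
Integrating and applying \eqref{eq:avg} on each of the $n$ intervals gives
\[
\limsup_{\eps\to0^+}\,\sup_{[0,T]}\|v_\eps-y\|^2\le\tau\Phi(u_0)+2\eta T.
\]
Letting $\eta\to0$ and then $n\to\infty$ shows that $v_\eps\to u$ uniformly on $[0,T]$. Since $v_\eps$ stays in $B$, dominated convergence gives $\Err(\eps)\to0$. \qed

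\end{document}
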